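# A Sharp Threshold for Learning Stationary Distributions over Large Alphabets by Binarized Context-tree Weighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when binarized context-tree weighting (CTW) learns the stationary distribution of a $k$-bit hidden Markov source from far fewer than $2^k$ samples. If the dependence between samples is below an absolute constant, the unmodified estimator learns every tree distribution with $S$ parameters to $L_1$-error $O(\sqrt{S\log n/n})$. For a chain with relaxation time three and uniform stationary distribution, however, its error tends to the maximum value 2 at all subexponential sample sizes $n\to\infty$. Failure is characterized, bit by bit, by CTW compressing the data better than the true stationary distribution does. The transition is sharp in the weight given to each sample: for a basic family of chains, the sample complexity jumps at a critical weight from $O(k\log^2k)$ to $\Omega(2^k)$. A data-driven weight attains the minimax rate up to a factor $\sqrt{\log n}$.**

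## I. Introduction

Context-tree weighting (CTW) [1] computes a Bayesian mixture over all tree models of bounded depth. Large alphabets are usually handled by decomposing each symbol into bits [2]. Veness et al. [3] turned this compressor into an estimator. They reduced policy evaluation to estimating the stationary distribution of a hidden Markov source, and modeled each factor of a symbol by a CTW mixture whose context consists of the preceding factors. The attraction of this method is that it can handle state spaces too large for the frequency estimator.

The existing theory does not address this advantage. The consistency theorem in [3] is for a fixed alphabet. Vellambi and Hutter [4] proved that, for $n$ symbols of $k$ bits, the worst-case $L_1$-distance between the binarized CTW and frequency estimates is $\Theta(\sqrt{2^k\log n/n})$. This is informative only when $n\gg2^k$.

A new difficulty arises when $n\ll2^k$. The estimator treats the samples as independent, and its mixture contains trees large enough to memorize them. It can therefore mistake dependence between symbols for structure within a symbol.

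As an example, consider the *sticky source*. It starts from a uniform symbol in $\{0,1\}^k$, and at each step repeats its symbol with probability $\lambda<1$ or else redraws it uniformly. The stationary distribution is uniform for every $\lambda$. We show that binarized CTW learns it from $O(k\log k)$ samples when $\lambda$ is small, but needs $\Omega(2^k)$ samples when $\lambda\ge3/4$.

To describe the general picture, we let each sample add a *weight* $\eta$ to the CTW counts, so that $\eta=1$ gives the estimator of [4]. Our results are as follows.

- Under weak dependence, the unmodified estimator satisfies an oracle inequality in which the number of parameters replaces $2^k$. No condition on the stationary distribution is needed. A smaller weight extends the inequality to every relaxation time (Theorem 1).
- Up to an arbitrarily small change of weight, and under a positivity condition, a bit is learned if and only if CTW gains no linear amount of code length over the true distribution (Theorem 2 and Corollary 1).
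- The sticky source has a critical weight that separates nearly linear from exponential sample complexity (Theorem 3). For $\lambda\ge3/4$, the unmodified estimate is asymptotically singular to the true distribution (Theorem 4).
- The weight can be chosen from the data, at a nearly minimax rate (Theorem 5).

Beyond [3], [4], the closest work is the following. Kontoyiannis [5] proves posterior consistency of CTW for a correctly specified chain of fixed depth. For independent data, related tree mixtures are studied in [6], and oracle inequalities for averaged or tempered mixtures in [7], [8]. For strongly mixing data, Huang, Chi and Chen [9] estimate a stationary Bayesian network at rate $kn^{-1/2}\log^5n$, assuming known parent sets of bounded size and lower bounds on probabilities. For Markov sources with context trees of bounded size, Theorem 5 gives $\sqrt{k\log n/n}$, with the trees unknown and no lower bounds.

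Grünwald and van Ommen [10] identified *hypercompression* as a cause of inconsistency in misspecified Bayesian regression, and lowered the learning rate to repair it. That idea motivates Theorem 2. Here, however, the model can contain the true marginal distribution, and the misspecification lies in the time dependence.

Section II fixes notation, and Section III defines the estimator. Section IV bounds the contributions of the trees in the mixture. Section V states and proves the main results.

## II. Notation and Definitions

Logarithms are natural unless a base is shown, and $y_+:=\max(y,0)$. The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

*Definition 1:* A *source* is a process $Z_t\in\{0,1\}^k$, where $Z_t$ is a fixed function of the state $W_t$ of a stationary finite-state Markov chain. We write $P$ for the law of $Z_1$, and $P[f]:=\mathbb Ef(Z_1)$. Let $\mathsf K$ be the transition operator on $L^2$ of the law of $W_1$, and let $\Pi$ be the projection onto constants. Set
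$$\lambda_r:=\|\mathsf K^r-\Pi\|,\qquad \tau:=\min\{r\ge1:\lambda_r\le1/2\}.$$

We assume that the *relaxation time* $\tau$ is finite, as it is for every irreducible aperiodic chain. Then $\lambda_r\le2^{-\lfloor r/\tau\rfloor}$. The sticky source has $\lambda_r=\lambda^r$.

*Definition 2:* Fix a bit position $\ell\le k$. The *context* $x$ of a symbol is its first $\ell-1$ bits, and its *label* $b$ is its $\ell$th bit. A *node* is a string $s$ of length at most $\ell-1$, identified with the set of contexts ending in $s$. Its children are $0s$ and $1s$. A *context tree* $T$ is a set of nodes, called leaves, that partitions the contexts. Proper suffixes of leaves are *internal*, or *split*.

A *tree model* $q=(T,\theta)$ is a conditional law with $q(b|x)=\theta_s(b)$ for $x\in s\in T$. A *tree distribution* $Q$ is a product of $k$ tree models, one for each bit, and $|Q|$ is their total number of leaves.

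Every distribution on $\{0,1\}^k$ is a tree distribution, with $k\le|Q|<2^k$.

We write $(x_t,b_t)$ for the context and label of $Z_t$. The number of $t\le n$ with $x_t\in s$ is $\#s$, and $\#sb$ counts those that also have $b_t=b$. Let $p(b|x)$ be the conditional law under $P$, and define
$$d(q):=\sum_{x,b}P(x)\Big(\sqrt{q(b|x)}-\sqrt{p(b|x)}\Big)^2,\qquad R_\ell(\nu):=\min_{q=(T,\theta)}\Big\{P\Big[\log\frac pq\Big]+\frac{|T|\log(2+\nu)}{\nu}\Big\}.$$
The function $d$ is convex. By the chain rule for relative entropy,
$$\sum_{\ell=1}^kR_\ell(\nu)=\min_Q\Big\{D(P\|Q)+\frac{|Q|\log(2+\nu)}\nu\Big\}.\tag{1}$$

*Definition 3:* $P$ is *$\delta$-positive* if each bit takes either value with probability at least $\delta>0$, given all the other bits.

## III. Binarized CTW with Weighted Samples

The CTW prior $w$ on tree models starts at the root and splits each node of depth less than $\ell-1$ on the toss of a fair coin. It then draws the leaf parameters independently from $\mathrm{Beta}(\frac12,\frac12)$. A tree $T$ has prior probability $\omega_T\ge4^{-|T|}$. For a weight $\eta>0$, let
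$$\xi_\eta:=\int\prod_{t=1}^nq(b_t|x_t)^\eta\,dw=\sum_T\omega_T\prod_{s\in T}P_e(\eta\,\#s0,\eta\,\#s1),\qquad P_e(a,b):=\frac{\Gamma(a+\frac12)\Gamma(b+\frac12)}{\pi\,\Gamma(a+b+1)}.$$
The posterior $w_\eta$ has density $\xi_\eta^{-1}\prod_tq(b_t|x_t)^\eta$ with respect to $w$. Let $\hat q_\eta:=\int q\,dw_\eta$, and let $\hat P_\eta$ be the product of these conditional laws over the $k$ bits.

Thus $\hat P_1$ is the estimator of [4, Eqs. (3)–(7)], and $\hat P_\eta$ is the same algorithm with all counts multiplied by $\eta$.

Put $\Lambda(q):=\sum_t\log\frac{q(b_t|x_t)}{p(b_t|x_t)}$. The *gain*, *gain rate* and *error* of bit $\ell$ are
$$G_\ell(\eta):=\log\int e^{\eta\Lambda}dw,\qquad g_\ell(\eta):=\frac{\mathbb EG_\ell(\eta)}n,\qquad\Delta_\ell(\eta):=\mathbb E\,d(\hat q_\eta).$$
The gain $G_\ell(1)$ is the code length that CTW saves over coding with $p$. For independent samples its mean is at most zero.

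*Lemma 1:*

(a) For real $a,b\ge0$ and $\theta\in[0,1]$, we have $P_e(a,b)\ge\frac{2\theta^a(1-\theta)^b}{\pi e(1+a+b)}$. Consequently, $-\mathbb EG_\ell(\eta)\le C\eta nR_\ell(\eta n)$.

(b) $G_\ell(\eta)/\eta$ is nondecreasing in $\eta$, and $G_\ell(\eta)\le\eta\Lambda(\hat q_\eta)$.

(c) $\frac12\max_\ell\Delta_\ell(\eta)\le\mathbb E\|\hat P_\eta-P\|_1\le6\big(\sum_\ell\Delta_\ell(\eta)\big)^{1/2}$.

*Proof:* (a) Put $m=a+b$. On the interval $\{(m\theta+u)/(m+1):0\le u\le1\}$, the likelihood is at least $e^{-1}\theta^a(1-\theta)^b$ and the prior density is at least $2/\pi$. For the second claim, keep a single tree in $\xi_\eta$ and apply this bound at each leaf.

(b) The function $G_\ell$ is convex and vanishes at $0$. Also, $\eta\int\Lambda\,dw_\eta-G_\ell(\eta)=D(w_\eta\|w)\ge0$, and $\Lambda$ is concave in $q$.

(c) The triangle inequality gives
$$d(\hat q_\eta)\le\sum_{x,b}P(x)\,|\hat q_\eta(b|x)-p(b|x)|\le2\|\hat P_\eta-P\|_1.$$
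The upper bound is a form of the Hellinger chain rule [11], which we prove directly. Fix the data, write $d_\ell$ for $d(\hat q_\eta)$ at bit $\ell$, and draw a fresh symbol from $P$. Let $Y_\ell$ be the product of $\sqrt{\hat q_\eta/p}$ over its first $\ell$ bits. Let $\sigma$ be the first $\ell$ with $Y_\ell>2$, or $k$ if there is none.

The process $Y_\ell^2$ is a supermartingale, so $\mathbb EY_\sigma^2\le1$. The conditional mean of $Y_{\ell-1}-Y_\ell$ is $\frac12Y_{\ell-1}\sum_b(\sqrt{\hat q_\eta}-\sqrt p)^2$, so $1-\mathbb EY_\sigma\le\sum_\ell d_\ell$. Hence $\mathbb E(1-Y_\sigma)^2\le2\sum_\ell d_\ell$, and
$$\|\hat P_\eta-P\|_1=2\,\mathbb E(1-Y_k^2)_+\le4\,\mathbb E|1-Y_\sigma|\le6\Big(\sum_\ell d_\ell\Big)^{1/2}.$$
Averaging over the data completes the proof. ∎

## IV. Bounding the Contributions of Trees

Our first aim is to show that, under weak dependence, models far from $p$ contribute little to the mixture. We begin with an exponential moment bound for bounded functions. We then treat large and bounded likelihood ratios separately.

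Fix a bit $\ell$ and an integer $r\ge1$. Write
$$\nu:=\frac nr,\quad N[f]:=\frac1r\sum_{t=1}^nf(Z_t),\quad\mu_s:=\nu P(s),\quad h(q):=\nu d(q),\quad L(T):=\sum_{s\in T}\log(1+\mu_s).$$
The first lemma uses the operator comparison of [12], [13].

*Lemma 2:* Let $\lambda>0$ satisfy $\lambda\ge\lambda_r$, and let $0\le g\le1/(8\lambda)$. Then
$$\mathbb Ee^{N[\log g]}\le e^{\Psi(g)},\qquad\Psi(g):=\nu P\big[(g-1)+8\lambda(g-1)^2\big].$$

*Proof:* Write $\mathsf K^r=\mathsf{SBS}$, where $\mathsf S:=\Pi+\sqrt\lambda(I-\Pi)$ and $\mathsf B:=\Pi+(\mathsf K^r-\Pi)/\lambda$. Since $\|\mathsf B\|\le1$ and $\mathsf S1=1$,
$$\mathbb E\prod_{j=1}^mg(Z_{t+jr})=\langle1,g(\mathsf K^rg)^{m-1}1\rangle\le\|\mathsf Sg\mathsf S\|^m,$$
where $g$ acts by multiplication. Let $a+v$ be a unit vector, with $a$ constant and $v$ of mean zero. The quadratic form of the positive operator $\mathsf Sg\mathsf S$ at $a+v$ is
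$$a^2P[g]+2a\sqrt\lambda\langle g-1,v\rangle+\lambda\langle v,gv\rangle\le a^2\big(1+\Psi(g)/\nu\big)+\tfrac14\|v\|^2.$$
This is at most $e^{\Psi(g)/\nu}$, because $\Psi(g)/\nu\ge-1$. Hölder's inequality over the $r$ residue classes of $t$ gives the claim. ∎

Likelihood ratios are unbounded when some labels are rare. For the chains considered here, repetitions of a rare label can then make their exponential moments very large. The next lemma controls the excess
$$J(q):=N\big[(\log(q/p)-2A)_+\big]$$
by examining the tree at a separate scale for each degree of rarity.

*Lemma 3:* For every $\epsilon>0$ there is $A\ge1$ such that, if $\lambda_r\le e^{-A}/8$, then
$$\mathbb E\sup_{q=(T,\theta)}\{J(q)-\epsilon h(q)-\epsilon L(T)\}\le C\log(2+\nu).$$

*Proof:* Write $N(E):=N[1_E]$ and $m(E):=\mathbb EN(E)$. For $i\ge1$, put $a_i:=2^iA$ and $E_i:=\{(x,b):q(b|x)>e^{a_i}p(b|x)\}$. Then $J(q)\le\sum_ia_iN(E_i)$. On $E_i$ we have $(\sqrt q-\sqrt p)^2\ge e^{a_i}p/4$, so
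$$m(E_i)\le4e^{-a_i}h(q).\tag{2}$$
Moreover, $E_i\subseteq E_i^*:=\{p<e^{-a_i}\}$. The set $E_i^*$ does not depend on $q$ and contains at most one label per context. The indices with $a_i>2\log\nu$ therefore contribute at most $\sum_i a_ie^{-a_i/2}\le C$ to the expected supremum. Fix one of the remaining indices, and set $M:=e^{a_i/2}$.

*Step 1: A coarse description of $T$.* Lay the contexts out on $[0,\nu)$ in tree order, so that each node $s$ is a half-open interval of length $\mu_s$. Spread each sample uniformly over the interval of its context. This extends $N$ and $m$ to subsets of $[0,\nu)\times\{0,1\}$.

If both children of a node have positive length, call their common endpoint its *cut point*. Divide $[0,\nu)$ into cells of length $M$, the last possibly shorter. *Mark* the cells that contain a cut point of an internal node of $T$, and let $v$ be their number. Then
$$v\le2+2\sum_{s\in T}\min(1,\mu_s/M).\tag{3}$$
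To see this, choose such a cut point in every second marked cell. Successive chosen points are at least $M$ apart, so the leaves between them contribute at least 1 to the sum.

As $T$ varies, at most $4^v$ sets of $v$ marked cells occur. Indeed, among all nodes with cut points in a given interval, the shallowest is an ancestor of the others. This holds because the cut point of the lowest common ancestor of two incomparable nodes lies between theirs. Take the cell of this shallowest cut point as a root, and recurse on the cells to its left and to its right. This arranges the cells containing cut points into a binary tree that does not depend on $T$. The marked cells form a rooted subtree of it, and a binary tree has at most $4^v$ rooted subtrees with $v$ vertices.

*Step 2: Covering $E_i$.* The unmarked cells form at most $v+1$ intervals, each inside one leaf of $T$. For such an interval $I$ and a label $b$, order $I\times\{b\}$ by increasing $p(b|\cdot)$, breaking ties by position. Since $q(b|\cdot)$ is constant on $I$, the part of $E_i$ in $I\times\{b\}$ is an initial segment. Cover it by the largest initial segment of $m$-measure at most $je^{-A}$, with the integer $j\ge0$ as small as possible.

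Let $F\supseteq E_i$ be the union of these segments and the part of $E_i^*$ in the marked cells. If $\sigma$ is the sum of the integers $j$, then
$$\sigma\le e^Am(E_i)+2(v+1),\qquad m(F)\le vMe^{-a_i}+\sigma e^{-A}\le(v+\sigma)e^{-A}.\tag{4}$$
The marked cells and the integers $j$ determine $F$. At most $4^v2^{\sigma+2v+1}$ such descriptions have given values of $v$ and $\sigma$.

*Step 3: A union bound.* We have $N(F)=N[f]$ for a function $0\le f\le1$. Apply Lemma 2 with $\lambda=e^{-A}/8$ and $g=e^{Af}$. As $g-1\le e^Af$, we obtain $\mathbb Ee^{AN(F)}\le e^{2e^Am(F)}\le e^{2(v+\sigma)}$.

Let $U_i$ be the supremum of $AN(F)-6(v+\sigma)$ over all descriptions. Then
$$\mathbb EU_i\le\log\sum_{v,\sigma\ge0}2\cdot16^v2^\sigma e^{-4(v+\sigma)}\le2.$$
By (2)–(4), simultaneously for all $q$,
$$AN(E_i)\le U_i+48+36\sum_{s\in T}\min(1,\mu_se^{-a_i/2})+24e^{A-a_i}h(q).\tag{5}$$

*Step 4: Summing over scales.* For $\mu\ge0$,
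$$\sum_ia_i\min(1,\mu e^{-a_i/2})\le2\int_0^\infty\min(1,\mu e^{-y/2})\,dy\le8\log(1+\mu).$$
Multiply (5) by $2^i=a_i/A$ and sum over the indices with $a_i\le2\log\nu$. The terms $2^i(U_i+48)$ have total mean at most $C\log(2+\nu)$. The coefficient of $L(T)$ is at most $288/A$, and that of $h(q)$ is at most $24\sum_i2^ie^{A(1-2^i)}$. Both are below $\epsilon$ when $A$ is large. ∎

For bounded ratios we use a fractional moment along the CTW recursion. This device is familiar from hierarchical pinning models [14]. Put $\rho_q:=\min(q/p,e^{2A})$, with $\rho_q:=1$ where $p=0$.

*Lemma 4:* There is an absolute constant $\mu_0\ge1$ with the following property. If $\epsilon=1/(50\mu_0)$, $A\ge1$ and $\lambda_r\le\lambda:=1/(80\mu_0e^{4A})$, then
$$\mathbb E\log\int\exp\{N[\log\rho_q]+2\epsilon h(q)+\epsilon L(T)\}\,dw\le1.$$

*Proof:* The exponent is a sum over leaves. Let $h_s(\theta)$ be the contribution to $h$ of a leaf $s$ with parameter $\theta$, and set
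$$X_s:=(1+\mu_s)^\epsilon\int\exp\{N[1_s\log\rho_\theta]+2\epsilon h_s(\theta)\}\,d\theta,$$
where $d\theta$ denotes the Beta prior. Let $Y_s:=X_s$ at depth $\ell-1$, and $Y_s:=\frac12X_s+\frac12Y_{0s}Y_{1s}$ at smaller depths. The integral in the lemma is $Y_s$ at the root.

Say that a random variable $Y$ *has bound $u$ at $s$* if
$$Y\le\int e^{N[\log g]}\mathsf m(dg)\qquad\text{and}\qquad\int e^{\Psi(g)}\mathsf m(dg)\le u$$
for some nonrandom measure $\mathsf m$ on functions $0\le g\le e^{2A}$ that equal 1 outside $s$. By Lemma 2, this implies $\mathbb EY\le u$. Bounds add under sums. They multiply under products over disjoint nodes, since in that case $\Psi(gg')=\Psi(g)+\Psi(g')$.

We show by induction from the deepest level that $Y_s^{3/4}$ has bound $5/4$ at $s$. Jensen's inequality then proves the lemma.

*Case 1: $\mu_s\le\mu_0$.* Every model below $s$ contributes at most $5\epsilon\mu_0=0.1$ to $2\epsilon h+\epsilon L$. The function $g$ that equals $\rho_q$ on $s$ and 1 elsewhere has $P[g-1]\le0$. Hence $\Psi(g)\le8\lambda e^{4A}\mu_0=0.1$. So $Y_s$ has bound $e^{0.2}<5/4$, and the claim follows from $Y_s^{3/4}\le\frac34Y_s+\frac14$.

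*Case 2: $\mu:=\mu_s>\mu_0$.* It suffices to show that $X_s^{3/4}$ has bound $1/4$, because
$$Y_s^{3/4}\le X_s^{3/4}+2^{-3/4}Y_{0s}^{3/4}Y_{1s}^{3/4}\qquad\text{and}\qquad\tfrac14+2^{-3/4}\big(\tfrac54\big)^2<\tfrac54.$$
Under the prior, $\sqrt\theta=(\cos\phi,\sin\phi)$ with $\phi$ uniform on $[0,\pi/2]$. Divide this range into $B:=\lceil\mu\rceil$ arcs of length $\alpha\le\pi/(2\mu)$. Let $u_j(b)$ be the maximum of $\theta(b)$ on arc $j$.

Then $u_j(0)+u_j(1)\le1+\alpha$. On the arc we also have $\|\sqrt{u_j}-\sqrt\theta\|_2\le\alpha$, so $|h_s(u_j)-h_s(\theta)|\le C$. Let $g_j$ equal $\rho_{u_j}^{3/4}$ on $s$ and 1 elsewhere. Subadditivity of $y^{3/4}$ gives
$$X_s^{3/4}\le C\mu^\epsilon B^{-3/4}\sum_je^{h_s(u_j)/16}\,e^{N[\log g_j]}.\tag{6}$$

We next bound $\Psi(g_j)$. The inequality $u^{3/4}p^{1/4}\le\frac12(u+\sqrt{up})$ yields
$$\nu P[g_j-1]\le\tfrac34\mu\alpha-\tfrac14h_s(u_j).$$
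On $s$ we have $|g_j-1|\le\frac32e^{A/2}|\sqrt{u_j/p}-1|$, so
$$8\lambda\nu P[(g_j-1)^2]\le18\lambda e^Ah_s(u_j)\le\tfrac1{16}h_s(u_j).$$
By (6), $X_s^{3/4}$ therefore has bound
$$C\mu^\epsilon B^{-3/4}\sum_je^{-h_s(u_j)/8}\le C\mu^{\epsilon+1/4}\int e^{-h_s(\theta)/8}\,d\theta.$$
If $\theta^*$ minimizes $h_s$, the triangle inequality gives $4h_s(\theta)\ge\mu\|\sqrt\theta-\sqrt{\theta^*}\|_2^2\ge c\mu(\phi-\phi^*)^2$. The integral is thus at most $C\mu^{-1/2}$, and the bound is at most $C\mu^{-1/8}$. This last constant does not depend on $\mu_0$ or $A$, so a large $\mu_0$ makes the bound at most $1/4$. ∎

Now fix $\epsilon$ from Lemma 4, then $A$ from Lemma 3, and set $\lambda_*:=1/(80\mu_0e^{4A})$. These are absolute constants. Define the jointly convex function
$$\Phi(\eta,\beta):=\log\int e^{\eta\Lambda(q)+\beta nd(q)}\,dw.$$
Since $\Lambda(q)/r=N[\log\rho_q]+J(q)$, the two lemmas give
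$$\mathbb E\,\Phi(1/r,\epsilon/r)\le C\log(2+n/r)\qquad\text{whenever }\lambda_r\le\lambda_*.\tag{7}$$

The remaining two lemmas serve the lower bounds. The first shows that CTW cannot fit the samples without also changing its estimate on sets of appreciable probability around them.

Let $P$ be $\delta$-positive. Let $\mathcal C_0$ be the tree that splits exactly the nodes with $P(s)>1/n$ and depth less than $\ell-1$. Let $\mathcal C_M$ extend every leaf of $\mathcal C_0$ by $M$ full levels, stopping at depth $\ell-1$. Then $|\mathcal C_M|\le2^Mn/\delta$. Since $\operatorname{Var}(\#s)\le4\tau nP(s)$,
$$V_M:=\sum_{s\in\mathcal C_M}\frac{(\#s/n)^2}{P(s)}\qquad\text{satisfies}\qquad\mathbb EV_M\le1+\frac{4\tau2^M}\delta.\tag{8}$$
Suppose $0\le f\le1$ is constant on the leaves of $\mathcal C_M$. Even if $f$ depends on the data, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_tf(x_t)\le\sqrt{V_M\,P[f]}.\tag{9}$$

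*Lemma 5:* Let $M\ge1$, and let $\kappa(x)$ be the oscillation of $\hat q_\eta(1|\cdot)$ on the leaf of $\mathcal C_M$ containing $x$. Then $\frac1n\sum_t\kappa(x_t)\le\sqrt{CV_0/M}$, where $C$ depends only on $\eta$.

*Proof:* For $s\in\mathcal C_0$, let $I_s(T)$ indicate that $T$ splits a leaf of $\mathcal C_M$ that lies in $s$ and contains a sample. Put $f:=\int I_s\,dw_\eta$ on $s$. A model is constant on every node that it does not split, so $\kappa(x_t)\le f(x_t)$.

The event $I_s=1$ requires $P(s)\le1/n$. It also requires $M$ successive splits along one of at most $\#s$ paths from $s$. Different nodes $s$ use different coins, so
$$\int2^{M\sum_sI_s}\,dw\le\prod_s(1+\#s)\le e^n.$$
The posterior density is at most $1/\xi_\eta$, which is at most $e^{Cn}$ by Lemma 1(a) applied at the root. Jensen's inequality gives $M\int\sum_sI_s\,dw_\eta\le Cn$. Hence $P[f]\le C/M$, and (9) for $\mathcal C_0$ finishes the proof. ∎

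*Lemma 6:* Let $P$ be uniform. Suppose the sample consists of $m$ symbols with distinct contexts, repeated $n_1,\dots,n_m$ times. Let $I$ be the number of nodes containing at least two of these contexts. Then
$$G_\ell(\eta)\ge\sum_{i=1}^m\Big(\eta n_i\log2-\tfrac12\log\big(\pi(\eta n_i+\tfrac12)\big)\Big)-I\log2.$$
For $m$ independent uniform contexts of infinite length, $I$ is stochastically dominated by a sum of $m$ independent geometric variables of mean 2.

*Proof:* The trees that split all $I$ nodes have total prior probability $2^{-I}$. Each has likelihood $\prod_iP_e(\eta n_i,0)$. Log-convexity of $\Gamma$ gives $P_e(a,0)\ge(\pi(a+\frac12))^{-1/2}$, which proves the inequality.

For the second claim, reveal the nodes counted by $I$ one at a time. Each divides its contexts between its two children with conditional probability at least $1/2$, and at most $m$ of them do so. ∎

## V. New Results

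We begin with the upper bound. Its case $r=1$ concerns the unmodified estimator.

*Theorem 1 (Oracle Inequality):* There are absolute constants $\lambda_*>0$ and $C$ such that, for all $k$ and $n$, every source, and every integer $r\ge1$ with $\lambda_r\le\lambda_*$,
$$\mathbb E\|\hat P_{1/r}-P\|_1\le C\min_Q\sqrt{D(P\|Q)+\frac{r|Q|}n\log\Big(2+\frac nr\Big)}.$$
The condition holds for every $r\ge\tau\lceil\log_2(1/\lambda_*)\rceil$.

*Proof:* Convexity of $d$ and Jensen's inequality give, for all $\eta,\beta>0$,
$$\beta n\,d(\hat q_\eta)\le\log\int e^{\beta nd(q)}dw_\eta=\Phi(\eta,\beta)-G_\ell(\eta).\tag{10}$$
Take $\eta=1/r$ and $\beta=\epsilon/r$. By (7) and Lemma 1(a),
$$\Delta_\ell(1/r)\le CR_\ell(n/r).\tag{11}$$
Now apply Lemma 1(c) and (1). ∎

For larger weights, the gain decides whether estimation succeeds.

*Theorem 2 (Estimation and Hypercompression):* For every source, $n$, $\ell$ and $\eta>0$, the following hold.

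(a) For each $\eta'>\eta$, with $C$ depending only on $\eta,\eta',\tau$,
$$\Delta_\ell(\eta)\le C\big(g_\ell(\eta')_++R_\ell(n)\big).$$

(b) If $P$ is $\delta$-positive, then with $C$ depending only on $\eta,\delta,\tau$,
$$g_\ell(\eta)\le\frac C{\sqrt{\log(4/\Delta_\ell(\eta))}}.$$

*Proof:* (a) Choose $r$, depending only on $\tau$ and $\eta$, with $\lambda_r\le\lambda_*$ and $1/r\le\eta$. Write $\eta=u/r+(1-u)\eta'$, where $u\in(0,1]$. By convexity,
$$\Phi(\eta,u\epsilon/r)\le u\,\Phi(1/r,\epsilon/r)+(1-u)\,G_\ell(\eta').$$
Insert this in (10) with $\beta=u\epsilon/r$, take expectations, and use (7) and Lemma 1(a).

(b) Abbreviate $\hat q(x):=\hat q_\eta(1|x)$ and $p(x):=p(1|x)$. A bar denotes averaging under $P$ over the leaves of $\mathcal C_M$. Put $y:=\overline{|\hat q-p|}$. Pointwise,
$$|\hat q-p|\le\kappa+y+|p-\bar p|,\qquad\overline{|p-\bar p|}\le2y+\kappa.$$
The functions $|p-\bar p|$ and $\overline{|p-\bar p|}$ are nonrandom, so their values at $x_t$ have the same mean. Both labels have conditional probability at least $\delta$, and hence Lemma 1(b) gives
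$$g_\ell(\eta)\le\frac\eta{\delta n}\,\mathbb E\sum_t|\hat q-p|(x_t)\le\frac\eta{\delta n}\,\mathbb E\sum_t(2\kappa+3y)(x_t).$$
Also, $\mathbb EP[y]\le\sqrt{\Delta_\ell(\eta)}$. By (8), (9) and Lemma 5,
$$g_\ell(\eta)\le C\big(M^{-1/2}+2^{M/2}\Delta_\ell(\eta)^{1/4}\big).$$
Take $M=\lceil\frac14\log_2(4/\Delta_\ell(\eta))\rceil$, or let $M\to\infty$ if $\Delta_\ell(\eta)=0$. ∎

*Corollary 1:* Consider any sequence of sources, sample sizes $n$ and bit positions $\ell$. Suppose that $\tau$ is bounded, all the distributions are $\delta$-positive for one $\delta$, and $R_\ell(n)\to0$. Let
$$\eta^*:=\inf\{\eta>0:\limsup g_\ell(\eta)>0\}.$$
Then $\eta^*\in(0,\infty]$. The error $\Delta_\ell(\eta)$ tends to zero for every $\eta<\eta^*$, and for no $\eta>\eta^*$.

*Proof:* The dichotomy follows from Theorem 2 and the monotonicity in Lemma 1(b). Together with (11), it gives $\eta^*>0$. ∎

For the sticky source, the two sides of the threshold are exponentially far apart. Call the stretches between successive redraws *runs*.

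A *Poisson sample* with parameters $(\mu,D)$ consists of a Poisson number of independent runs, with mean $\mu$. Each run is a uniform symbol of $\{0,1\}^{D+1}$, repeated a geometric number of times with mean $1/(1-\lambda)$. Let $\gamma(\eta;\mu,D)$ be the expected gain of its last bit, and define
$$\eta_c(\lambda):=\inf\{\eta>0:\gamma(\eta;\mu,D)>\log2\text{ for some }\mu,D\}.$$
The constant $\log 2$ is the cost of one split.

*Theorem 3 (Sharp Threshold):* The critical weight satisfies $c(1-\lambda)\le\eta_c(\lambda)<4(1-\lambda)$. For the sticky source, the following hold with constants depending only on $\lambda$ and $\eta$.

(a) If $\eta<\eta_c(\lambda)$, then for all $k$ and all $n\ge2$,
$$\mathbb E\|\hat P_\eta-P\|_1\le C\sqrt{k/n}\,\log n.$$

(b) If $\eta>\eta_c(\lambda)$, there are $\alpha>0$ and $j_0$ such that, for all $k$,
$$\mathbb E\|\hat P_\eta-P\|_1\ge c\qquad\text{at }n=\lceil\alpha2^j\rceil,\quad j_0\le j\le k-j_0.$$

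*Proof:* (a) Fix $\eta'\in(\eta,\eta_c)$. All gains in this part use the weight $\eta'$. We show that even rare large gains could be collected over many subtrees, contradicting $\eta'<\eta_c$.

Fix $\ell$ and $1\le m\le n$. Put $i:=\lceil3\log_2n\rceil$, and take a Poisson sample with parameters $(2^im,\ell-1+i)$. Let $n'$ be its length and $G$ its gain. The $2^i$ nodes $v$ at depth $i$ carry independent Poisson samples with parameters $(m,\ell-1)$. Call their gains $G_v$, and set $\vartheta:=\log(2\pi e(1+\eta'n'))$.

For a set $\mathcal V$ of these nodes, restrict the mixture to trees that split all their proper ancestors, are arbitrary from the nodes of $\mathcal V$ downward, and stop everywhere else. This forces at most $i|\mathcal V|$ splits and $i|\mathcal V|+1$ leaves. By Lemma 1(a) with $\theta=1/2$, a split and a leaf together cost at most $\vartheta$. Optimizing over $\mathcal V$ gives
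$$G\ge\sum_v(G_v-i\vartheta)_+-\vartheta.$$

We have $\mathbb EG\le\log2$ and $\mathbb E\vartheta\le C\log n$. Let $\mathcal E$ be the event that a given node $v$ carries $m$ runs of total length $n$. On $\mathcal E$, the conditional mean of $\vartheta$ given the data in $v$ is also at most $C\log n$. Conditional Jensen's inequality therefore yields
$$\mathbb E\big[(G_v-C\log^2n)_+1_{\mathcal E}\big]\le Cn^{-3}\log n.\tag{12}$$

A sticky trajectory of length $n$ has run lengths $(n_1,\dots,n_m)$ with probability $(1-\lambda)^{m-1}\lambda^{n-m}$. The sample in $v$ has these run lengths with that probability multiplied by
$$(1-\lambda)\frac{e^{-m}m^m}{m!}\ge\frac{1-\lambda}{e\sqrt m}.$$
Given the run lengths, the two samples have the same law. Summing (12) over $m\le n$ thus shows that the sticky source satisfies $\mathbb E(G_\ell(\eta')-C\log^2n)_+\le C$.

Hence $g_\ell(\eta')\le Cn^{-1}\log^2n$ for every $\ell$. Since $R_\ell(n)=n^{-1}\log(2+n)$, Theorem 2(a) and Lemma 1(c) prove (a).

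(b) By Lemma 1(b), there are $\mu,D$ with $\gamma(\eta;\mu,D)>\log2$. Put $\alpha:=\mu/(1-\lambda)$, $n:=\lceil\alpha2^j\rceil$ and $\ell:=D+j+1$. Splitting all nodes of depth less than $j$ gives
$$G_\ell(\eta)\ge\sum_vG_v-2^j\log2,$$
where $v$ ranges over the nodes at depth $j$.

As $j\to\infty$, the trajectory has $2^j\mu(1+o(1))$ runs in probability, and each falls in $v$ independently with probability $2^{-j}$. With probability tending to one, $v$ therefore receives the same data as it would from the first $\lfloor2^j\mu\rfloor$ untruncated runs. These data converge in law to a Poisson sample with parameters $(\mu,D)$.

By Lemma 1(a), $G_v\ge-\log(2\pi e(1+\eta\,\#v))$, and $\mathbb E\,\#v$ is bounded. The negative parts of $G_v$ are thus uniformly integrable, and Fatou's lemma gives $\liminf_j\mathbb EG_v\ge\gamma(\eta;\mu,D)$. So $g_\ell(\eta)\ge c$ for all large $j$. Whenever $\ell\le k$, Theorem 2(b) and Lemma 1(c) give (b).

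It remains to locate $\eta_c$. Put $u:=\eta/(1-\lambda)$. As $D\to\infty$, the contexts in a Poisson sample become distinct. Lemma 6, Fatou's lemma and concavity of the logarithm give
$$\liminf_{D\to\infty}\gamma(\eta;\mu,D)\ge\mu\chi(u),\qquad\chi(u):=(u-2)\log2-\tfrac12\log\big(\pi(u+\tfrac12)\big).\tag{13}$$
Since $4.5\pi<16$, we have $\chi(4)>0$. By continuity, and taking $\mu$ large, $\eta_c<4(1-\lambda)$.

Finally, let $r:=\lceil\log(1/\lambda_*)/(1-\lambda)\rceil$. Theorem 1 applies at $\eta=1/r$ and rules out the conclusion of (b) for large $k$. Hence $\eta_c\ge1/r\ge c(1-\lambda)$. ∎

One might suspect that the failure in (b) is small, or confined to special sample sizes. The next result shows otherwise. It covers the unmodified estimator for every $\lambda\ge3/4$.

*Theorem 4 (Complete Failure):* Fix $\lambda<1$ and $\eta\ge4(1-\lambda)$. If $n\to\infty$ and $k/\log n\to\infty$, then for the sticky source
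$$\mathbb E\|\hat P_\eta-P\|_1\to2.$$

*Proof:* Consider the bits $\ell\le k$ that are multiples of $\lceil4\log_2n\rceil$. Their number tends to infinity. For each such bit, with probability tending to one uniformly in $\ell$, there are $m=(1-\lambda+o(1))n$ runs, their contexts are distinct, and $I\le(2+o(1))m$ in Lemma 6. The function $\chi$ in (13) is positive on $[4,\infty)$. Lemma 6 and concavity then give $G_\ell(\eta)\ge m(\chi(u)-o(1))\ge cn$.

Fix $\zeta>0$. By (8), there is a constant $B$ with $\mathbb P(V_0>B)\le\zeta$. Call a bit *overfitted* if $G_\ell(\eta)\ge cn$ and $V_0\le B$. By Markov's inequality, at least half of the selected bits are overfitted, with probability at least $1-2\zeta-o(1)$.

Let $f_\ell(x)$ be the minimum of $|\hat q_\eta(1|\cdot)-\frac12|$ on the leaf of $\mathcal C_M$ containing $x$. For uniform $P$ we have $V_M\le2^MV_0$. At an overfitted bit, Lemma 1(b), Lemma 5 and (9) give
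$$\frac c{2\eta}\le\frac1n\sum_t(\kappa+f_\ell)(x_t)\le\sqrt{CB/M}+\sqrt{2^MB\,P[f_\ell]}.$$
For a large constant $M$, this bounds $P[f_\ell]$ below by a positive constant.

Now fix data with at least half of the selected bits overfitted, and draw a fresh uniform symbol $Z$. Each $f_\ell$ depends only on the $\lceil\log_2n\rceil+M$ bits preceding $\ell$. For large $n$, these variables are independent over the selected bits. Hence $\sum_\ell f_\ell^2\to\infty$ in probability, uniformly over such data.

Let $Y:=\sqrt{\hat P_\eta(Z)/P(Z)}$, a product of $k$ factors $\sqrt{2\hat q_\eta}$. Let $a_\ell\le1$ be the conditional mean of the $\ell$th factor given the earlier bits. Then $a_\ell\le1-f_\ell^2/2$ at the selected bits, and $Y/\prod_\ell a_\ell$ has mean one. Therefore $Y\to0$ in probability, and $\|\hat P_\eta-P\|_1=2\,\mathbb E_Z(1-Y^2)_+\to2$. Letting $\zeta\to0$ completes the proof. ∎

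*Remark 1:* The constant $\lambda_*$ produced by the proof is very small. The threshold is proved sharp in $\eta$ for each $\lambda$. We do not determine the behavior at $\eta=\eta_c(\lambda)$, or where in $[\lambda_*,3/4]$ the curve $\eta_c(\lambda)$ crosses 1.

### A. Extension to an Unknown Relaxation Time

The weight in Theorem 1 depends on $\tau$. We can remove this dependence by the minimum distance method of Yatracos, in the form given in [15].

From the first $\lfloor n/2\rfloor$ samples, compute $\hat P_{1/r}$ for every power of two $r\le n$. Call these estimates $P_1,\dots,P_m$, and let $\mathcal A$ be the family of sets $\{P_i>P_j\}$. Let $P_\#$ be the frequency estimate from the remaining samples. Define $\hat P_{\rm ad}$ to be a candidate $P_i$ that minimizes $\max_{E\in\mathcal A}|P_i(E)-P_\#(E)|$.

*Theorem 5 (Adaptation):* Let $H$ be the entropy of $W_1$. For every source and every $n\ge2$,
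$$\mathbb E\|\hat P_{\rm ad}-P\|_1\le C\min_Q\sqrt{D(P\|Q)+\frac{\tau(|Q|\log n+H)}n}.$$
If $Z_t$ is itself the Markov chain, then $H\le k\le|Q|$, and $H$ can be omitted.

Conversely, let $2k\le S<2^k$. Every estimator has expected $L_1$-error at least $c\min(1,\sqrt{S\tau/n})$ for some Markov source with relaxation time at most $\tau$ whose stationary distribution has at most $S$ leaves.

*Proof:* The minimum distance estimate satisfies the deterministic inequality [15, Ch. 6]
$$\|\hat P_{\rm ad}-P\|_1\le3\min_i\|P_i-P\|_1+4U,\qquad U:=\max_{E\in\mathcal A}|P_\#(E)-P(E)|.$$
If $n\le C\tau$, the upper bound is trivial. Otherwise some candidate has $r\le C\tau$ and $\lambda_r\le\lambda_*$, and Theorem 1 bounds the first term.

To bound $U$, apply Lemma 2 to the second half of the sample with $r=5\tau$ and $\lambda=1/32$. Thus $\nu=\lceil n/2\rceil/(5\tau)$. For a fixed set $E$ and $|u|\le1$, the choice $g=e^{u(1_E-P(E))}$ gives
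$$\mathbb Ee^{u\nu(P_\#(E)-P(E))}\le e^{\nu u^2}.$$
Condition on the first half and on the event that the second half starts in hidden state $z$. This fixes $\mathcal A$. By the Markov property, it multiplies the last bound by at most $1/\mathbb P(W_1=z)$. A union bound and Jensen's inequality give, for $0<u\le1$,
$$u\nu\,\mathbb EU\le\log(2m^2)+H+\nu u^2.$$
Optimizing over $u$ and using $U\le1$, we obtain $\mathbb EU\le2\sqrt{(\log(2m^2)+H)/\nu}$. Since $m\le1+\log_2n$, the upper bound follows.

For the converse, let the first $j:=\lfloor\log_2(S/2)\rfloor$ bits have an arbitrary law, and let the other bits be independent and uniform. Such a distribution has at most $2^j+k\le S$ leaves. Let the source repeat its symbol with probability $2^{-1/\tau}$ and otherwise redraw it from $P$.

The redraw times have a law that does not depend on $P$. With probability at least $1/2$, at most $n_0:=\lfloor2(1+n/\tau)\rfloor$ draws are used. By simulating the redraw times conditionally on this event, any estimator for the source yields an estimator from $n_0$ independent draws with at most twice the risk.

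The minimax $L_1$-risk for $n_0$ independent draws on $2^j$ letters is at least $c\min(1,\sqrt{2^j/n_0})$; see [16]. Since $2^j\ge S/4$, the claim follows. ∎

*Remark 2:* In the setting of [3], a symbol encodes a state-action pair $y$ and a return $z$, which we scale to $[0,1]$. Let $v(y)$ and $\hat v(y)$ be the conditional means of $z$ under $P$ and under an estimate $\hat P$. Then
$$\sum_yP(y)\,|v(y)-\hat v(y)|=\sum_y\Big|\sum_z(z-\hat v(y))(P-\hat P)(y,z)\Big|\le\|\hat P-P\|_1.$$
Theorems 1 and 5 therefore bound the error of plug-in policy evaluation in terms of the size of a tree description, even when almost no state has been visited.
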